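\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\hb}{\widehat{\beta}}

\title{\bf A short proof of the oracle properties of the\\ adaptive group LASSO in quantile models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns a linear quantile model whose regressors form a diverging number of groups. The main theorem of Ciuperca (2016) states that the adaptive group LASSO selects the relevant groups and has asymptotically normal linear contrasts. We give a short proof. Selection follows from convexity and one uniform bound. Normality follows from an exact identity: suitably normalized, the sign indicators of quantile residuals are pairwise uncorrelated. The same proof covers a fixed number of groups. The original statement needs one repair, a restriction on the group sizes (a bounded average size is enough). An example shows that both conclusions can fail without it.
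\end{abstract}

\section{Introduction}

Regressors often come in groups, such as the levels of a factor, which should be kept or discarded together. When the errors may also have heavy tails, it is natural to combine a group penalty with the quantile loss of \citet{KB78}. One then asks for the oracle properties: the right groups should be selected, and their coefficients should be estimated as well as if these groups were known in advance.

The group LASSO is due to \citet{YL06} and adaptive weights to \citet{Zou06}. For least squares, their combination was studied by \citet{WL08} with a fixed number $p$ of groups and by \citet{ZX16} with $p\to\infty$. For the quantile loss, \citet{BC11} and \citet{Kato11} obtained error bounds for the LASSO and the group LASSO. The adaptive group LASSO quantile estimator was proposed by \citet{Ciu16}, whose main result, Theorem~4, gives the oracle properties when $p\to\infty$.

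The delicate part of that theorem is asymptotic normality. With bounded regressors and bounded group sizes, its design assumption asks only that $p^2/n\to0$. The general normal approximations of \citet{Welsh89} and \citet{HS00} require $p^3/n\to0$, up to logarithms, and \citet{HPTZ23} reach $p^{8/3}/n\to0$ by smoothing the loss. Recent work allows a number of parameters of order $\sqrt n$, for the slope in fixed-effects panels \citep{AHW26,CW26,CGWW26}. The proof in \citet{Ciu16} expands the quantile process separately for the rate, the selection and the limit law. The last expansion is pointwise, with error $o_{\PP}(p)$. Since a shift of one standard deviation in a contrast has an effect of order one on the process, that expansion does not by itself determine the limit law.

We replace these expansions by two simple facts. The first is a crude uniform bound on the quantile process, which gives the rate and the selection at once. Its ingredients are standard: the contraction inequality, used as in \citet{BC11}, and convexity, used as in \citet{HP93}. The second is that normalized residual signs are exactly orthogonal. This turns the first-order condition into a linear representation of each contrast, using only second moments. No uniform expansion of the score is needed, and the contraction bound and Lindeberg's theorem are the only results quoted in the proof of the oracle properties.

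The orthogonality comes from an observation of \citet{KB78}: a regression quantile does not move when a response is moved without crossing the fit. \citet{GCC25} use a related leave-one-out property to correct the coverage of quantile regression. Exact mean and variance identities of a similar nature are known for Poisson hulls \citep{BR16,LM22}. We have not seen the identity for pairs of residuals, or its use for a limit law, elsewhere.

One correction is unavoidable. \citet{Ciu16} drops the condition of \citet{ZX16} that the number of coefficients be $O(p)$, and the theorem is false with nothing in its place. We restore this condition, in a weaker form, and strengthen no other hypothesis. We also show that it holds whenever the convergence rate on which the original proof is built is valid.

Section 2 sets up the model. Sections 3 and 4 state the results for fixed and for diverging $p$, and Section 5 explains why the group sizes must be restricted. The proofs are collected in Section 6.

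\section{Model and notations}

We write $\|v\|$ for the Euclidean norm of a column vector and $v^t$ for its transpose. The letter $C$ stands for positive constants that do not depend on $n$. Limits are taken as $n\to\infty$, and inequalities are asserted for $n$ large enough.

The observations follow the model
\[
Y_i=\X_i^t\beta^0+\varepsilon_i,\qquad i=1,\dots,n,
\]
with a deterministic design $\X_i\in\R^r$. A vector $\beta\in\R^r$ is divided into $p$ groups $\beta_j\in\R^{d_j}$, so that $r=\sum_jd_j$. The relevant groups form the set $\A=\{j:\beta^0_j\ne0\}$. There are $p_0$ of them, they contain $r^0$ coefficients, and $h_0=\min_{j\in\A}\|\beta^0_j\|$. We put $\Upsilon_n=n^{-1}\sum_i\X_i\X_i^t$. A subscript $\A$ restricts a vector or a matrix to the relevant coordinates.

For a fixed $\tau\in(0,1)$, let $\rho_\tau(y)=y(\tau-\ind_{y<0})$ and $G_n(\beta)=\sum_i\rho_\tau(Y_i-\X_i^t\beta)$. The quantile estimator $\tb$ is any minimizer of $G_n$. Given $\gamma>0$ and $\lambda_n>0$, the adaptive group LASSO quantile estimator $\hb$ is any minimizer of
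\begin{equation}\label{crit}
\frac1nG_n(\beta)+\lambda_n\sum_{j=1}^p\|\tb_j\|^{-\gamma}\|\beta_j\|,
\end{equation}
with the convention $\infty\cdot0=0$. It selects the groups in $\widehat\A=\{j:\hb_j\ne0\}$.

We shall work with $\theta=\sqrt n(\beta-\beta^0)$, and write $\widetilde\theta$ and $\widehat\theta$ for the two estimators on this scale. Put
\[
x_i=\frac{\X_i}{\sqrt n},\qquad
L(\theta)=\sum_{i=1}^n\big[\rho_\tau(\varepsilon_i-x_i^t\theta)-\rho_\tau(\varepsilon_i)\big],\qquad
S=\sum_{i=1}^nx_i(\tau-\ind_{\varepsilon_i<0}).
\]
Then $\sum_ix_ix_i^t=\Upsilon_n$, and $L(\theta)=G_n(\beta)-G_n(\beta^0)$ is convex with $L(0)=0$.

\section{Fixed $p$ case}

Here $p$, the group sizes and $\beta^0$ do not depend on $n$. The assumptions are the following.

\medskip\noindent
\textbf{(A1)} $n^{-1}\max_i\|\X_i\|^2\to0$, and $\Upsilon_n$ tends to a positive definite matrix $\Upsilon$.

\noindent
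\textbf{(A2)} The errors are i.i.d. Their distribution function $F$ satisfies $F(0)=\tau$ and has a continuous positive density $f$ near $0$.

\begin{theorem}\label{fixed}
Assume (A1), (A2), $\lambda_nn^{1/2}\to0$ and $\lambda_nn^{(1+\gamma)/2}\to\infty$. Then $\PP[\widehat\A=\A]\to1$, and $\sqrt n(\hb-\beta^0)_\A$ converges in law to $\mathcal N\big(0,\tau(1-\tau)f(0)^{-2}\Upsilon_\A^{-1}\big)$.
\end{theorem}

This contains Theorems 1 and 2 of \citet{Ciu16}, where the tuning parameter is $\mu_n=n\lambda_n$. It will be a by-product of the proof for diverging $p$.

\section{The case of $p$ depending on $n$}

The design, the groups and $\beta^0$ may now change with $n$. We keep the assumptions of \citet{Ciu16}, with their numbering.

\medskip\noindent
\textbf{(A3)} Assumption (A2) holds, and $f$ has a bounded derivative near $0$.

\noindent
\textbf{(A4)} The eigenvalues of $\Upsilon_n$ lie in a fixed interval $[m_0,M_0]\subset(0,\infty)$.

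\noindent
\textbf{(A5)} $(p/n)^{1/2}\max_i\|\X_i\|\to0$.

\noindent
\textbf{(A6)} $p=O(n^c)$ for some $c\in(0,1)$.

\noindent
\textbf{(A7)} $r^0=O(p_0)$.

\noindent
\textbf{(A8)} $h_0\ge Mn^\alpha$ for some $M>0$ and $\alpha>(c-1)/2$.

\medskip\noindent
The conditions on the tuning parameter are also unchanged:
\begin{equation}\label{tuning}
\lambda_nn^{(1+c)/2-\alpha\gamma}\to0,\qquad \lambda_nn^{(1-c)(1+\gamma)/2}\to\infty.
\end{equation}
We shall not need (A7). The restriction on the group sizes is the following.

\medskip\noindent
\textbf{(A9)} $r=O(p)$ or, more generally, (A5) and (A6) hold with $r$ in place of $p$.

\medskip
Assumptions (A5), (A6), (A8), (A9) and \eqref{tuning} are used only to give, for $R=\sqrt r$,
\begin{equation}\label{limits}
\delta\equiv R\max_i\|x_i\|\to0,\quad
\eta\equiv\frac{R}{\sqrt n\,h_0}\to0,\quad
\zeta\equiv\frac{\sqrt n\,\lambda_nR}{h_0^\gamma}\to0,\quad
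\lambda_n\Big(\frac{\sqrt n}{R}\Big)^{1+\gamma}\to\infty.
\end{equation}
We fix a deterministic radius $R=R_n$ such that $R/\sqrt r\to\infty$ slowly enough for \eqref{limits} to remain true, and put $B=\{\theta:\|\theta\|\le R\}$. The first lemma is all that selection requires.

\begin{lemma}\label{local}
Assume (A2), (A4), $\delta\to0$ and $R/\sqrt r\to\infty$. There are a constant $b>0$ and events $\Omega_n$, with $\PP[\Omega_n]\to1$, on which $L$ is $CR$-Lipschitz on $B$ and
\[
L(\theta)\ge bR\|\theta\|\qquad\text{whenever }\|\theta\|\ge R.
\]
\end{lemma}

For the limit law, the penalty will be replaced by a linear term. Given a deterministic $g\in\R^r$, let $\theta^g$ be the minimizer of least norm of $L(\theta)-g^t\theta$ on $B$. Its fitted values $q_i=x_i^t\theta^g$ satisfy $|q_i|\le\delta$. Given also deterministic signs $\sigma_i\in\{-1,1\}$, define
\[
P_i(y)=\PP[\sigma_i(\varepsilon_1-y)>0]\quad(y\in\R),\qquad
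V_i=\frac{\ind_{\sigma_i(\varepsilon_i-q_i)>0}}{P_i(q_i)},\qquad
V_i^0=\frac{\ind_{\sigma_i\varepsilon_i>0}}{P_i(0)}.
\]
Although each $V_i$ depends on the whole sample, these variables are uncorrelated.

\begin{lemma}\label{orth}
Assume (A2) and $\delta\to0$. For $n$ large, each of the families $(V_i-1)_{i\le n}$ and $(V_i-V_i^0)_{i\le n}$ is orthogonal in $L^2(\PP)$. Moreover $V_i\le C$ and $\E[(V_i-V_i^0)^2]\le C\delta$.
\end{lemma}

This yields a linear representation of $\theta^g$ in each direction.

\begin{lemma}\label{linear}
Assume (A3), (A4), $\delta\to0$ and $\|g\|=O(1)$. Let $\Delta=S+g-f(0)\Upsilon_n\theta^g$, and let $D$ be the event $\{\|\theta^g\|<R\}$. Then $\E[(v^t\Delta)^2\ind_D]\le C\delta$ for every deterministic unit vector $v$.
\end{lemma}

We can now state the main result, which is Theorem 4 of \citet{Ciu16} with (A9) added and (A7) removed.

\begin{theorem}\label{main}
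Assume (A3)--(A6), (A8), (A9) and \eqref{tuning}. Then:

\noindent (i) $\PP[\widehat\A=\A]\to1$.

\noindent (ii) For any deterministic unit vectors $u=u_n\in\R^{r^0}$,
\[
\sqrt n\,(u^t\Upsilon_{n,\A}^{-1}u)^{-1/2}\,u^t(\hb-\beta^0)_\A\ \overset{\mathcal L}{\longrightarrow}\ \mathcal N\big(0,\tau(1-\tau)f(0)^{-2}\big).
\]
\end{theorem}

\begin{remark}
The proof shows that $\|\widetilde\theta\|$ and $\|\widehat\theta\|$ are less than $R$ with probability tending to one. As $R/\sqrt r$ may diverge arbitrarily slowly, both $\tb$ and $\hb$ converge at the rate $(r/n)^{1/2}$.
\end{remark}

\section{The role of the group sizes}

This section is not used in the proofs of the theorems. It justifies (A9).

The argument of \citet{Ciu16} starts from the rate $(p/n)^{1/2}$ for $\tb$, which is Lemma~1 of that paper. The next result shows that Theorem \ref{main} covers every case of the original statement in which this rate is correct.

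\begin{proposition}\label{rate}
Under (A3)--(A5), if $\|\tb-\beta^0\|=O_{\PP}(\sqrt{p/n})$, then $r=O(p)$.
\end{proposition}

Without (A9), the oracle properties themselves can fail.

\begin{proposition}\label{example}
There is a sequence of models with $r<n$, satisfying (A3)--(A8) and \eqref{tuning}, in which $\PP[\widehat\A=\A]\to0$ and $\sqrt n(\hb_1-\beta^0_1)\to\infty$ in probability, the first group being relevant and of size one.
\end{proposition}

\section{Proofs}

\subsection{Proofs for results of Sections 3 and 4}

We use the symmetrization and contraction inequalities \citep[Lemma 6.3 and Theorem 4.12]{LT91} in the following form. Let the $\varepsilon_i$ be independent, let $\phi(\varepsilon,\cdot)$ be $1$-Lipschitz with $\phi(\varepsilon,0)=0$, and let the $\xi_i$ be independent uniform signs. Then, for every bounded $T\subset\R^n$,
\begin{equation}\label{contraction}
\E\sup_{y\in T}\Big|\sum_i\big[\phi(\varepsilon_i,y_i)-\E\phi(\varepsilon_i,y_i)\big]\Big|\le4\,\E\sup_{y\in T}\Big|\sum_i\xi_iy_i\Big|.
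\end{equation}

\begin{proof}[\bf Proof of Lemma \ref{local}]
Since $\delta\to0$, we have, uniformly in $\|\theta\|\le2R$,
\[
\E L(\theta)=\sum_i\int_0^{x_i^t\theta}(F(y)-\tau)\,dy=\Big(\frac{f(0)}2+o(1)\Big)\theta^t\Upsilon_n\theta.
\]
By \eqref{contraction},
\[
\E\sup_{\|\theta\|\le2R}|L(\theta)-\E L(\theta)|\le8R\,\E\Big\|\sum_i\xi_ix_i\Big\|\le8R\sqrt{M_0r}=o(R^2).
\]
Put $b=f(0)m_0/4$. With probability tending to one, $L(\theta)\ge bR^2$ for $\|\theta\|=R$ and $|L(\theta)|\le CR^2$ for $\|\theta\|\le2R$. The first bound gives the stated growth by convexity along rays. For the Lipschitz property, prolong a segment of $B$ by a length $R$. By convexity, the slope of $L$ on the segment is at most its slope on the prolongation, which is at most $2CR^2/R$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{orth}]
Take $n$ so large that $\delta<1$ and the $P_i$ are bounded away from zero on $[-\delta,\delta]$. Then $V_i\le C$. If $|\varepsilon_i|>\delta$, the numerators of $V_i$ and $V_i^0$ agree, so $|V_i-V_i^0|\le C\delta$. As $\PP[|\varepsilon_i|\le\delta]\le C\delta$, the moment bound follows.

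For a set $I$ of indices, let $\theta'$ be the value of $\theta^g$ when $\varepsilon_i$ is replaced by the constant $\sigma_i$ for all $i\in I$. Since $\rho_\tau$ is linear on each half-line and $\delta<1$, the criteria defining $\theta^g$ and $\theta'$ differ by a constant on
\[
U=\{\theta\in B:\ \sigma_i(\varepsilon_i-x_i^t\theta)>0\text{ for all }i\in I\},
\]
which is relatively open in $B$. Being the minimizer of least norm of a convex function on $B$ is a local property: if another point is better, so are the points of the segment leading to it. Hence, if one of $\theta^g$ and $\theta'$ lies in $U$, they are equal. Therefore
\[
\prod_{i\in I}V_i=\prod_{i\in I}\frac{\ind_{\sigma_i(\varepsilon_i-x_i^t\theta')>0}}{P_i(x_i^t\theta')}.
\]
As $\theta'$ depends only on $(\varepsilon_l)_{l\notin I}$, the right side has conditional mean $1$ given these errors. For $i\ne l$, the choice $I=\{i\}$ gives $\E[V_i]=\E[V_iV_l^0]=1$, and $I=\{i,l\}$ gives $\E[V_iV_l]=1$. Together with $\E[V_i^0V_l^0]=1$, this proves both orthogonality claims.
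\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{linear}]
Let $a_i=x_i^tv$, so that $\sum_ia_i^2\le M_0$, and choose the signs so that $a_i=\sigma_i|a_i|$. On $D$, the derivative of $L(\theta)-g^t\theta$ at $\theta^g$ in the direction $v$ is nonnegative. Since $P_i(0)$ is $1-\tau$ for $\sigma_i=1$ and $\tau$ for $\sigma_i=-1$, this says, zero residuals included, that
\[
v^tg+\sum_i|a_i|\big[P_i(q_i)V_i-P_i(0)\big]\le0.
\]
We also have $v^tS=\sum_i|a_i|P_i(0)(V_i^0-1)$ almost surely, $v^t\Upsilon_n\theta^g=\sum_ia_iq_i$ and, by (A3),
\begin{equation}\label{taylor}
P_i(q_i)=P_i(0)-\sigma_if(0)q_i+O(q_i^2).
\end{equation}
Substituting, we obtain on $D$
\[
v^t\Delta\le\sum_i|a_i|P_i(0)(V_i^0-V_i)+f(0)\sum_ia_iq_i(V_i-1)+C\sum_i|a_i|q_i^2\equiv T_1+T_2+T_3.
\]
Lemma \ref{orth} and $\|\theta^g\|\le R$ give
\[
\E[T_1^2]\le C\delta,\qquad
\E[T_2^2]\le CR^2\,\E\Big\|\sum_ia_i(V_i-1)x_i\Big\|^2\le CR^2\sum_ia_i^2\|x_i\|^2\le C\delta^2.
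\]
Let $K=\sup_{\|z\|=1}\E[(z^t\theta^g)^2\ind_D]$, which is at most $R^2$. By the Cauchy--Schwarz inequality and $\sum_iq_i^2\le M_0R^2$,
\[
\E[T_3^2\ind_D]\le CR^2\sum_ia_i^2\,\E[q_i^2\ind_D]\le CR^2K\sum_ia_i^2\|x_i\|^2\le C\delta^2K.
\]
These bounds control the positive part of $v^t\Delta$. Applying them to $-v$ as well, we get
\[
\E[(v^t\Delta)^2\ind_D]\le C\delta+C\delta^2K\qquad\text{for all unit vectors }v.
\]
Finally, $f(0)\theta^g=\Upsilon_n^{-1}(S+g-\Delta)$ and $\E[(v^tS)^2]\le M_0$, so (A4) yields $K\le C+C\delta^2K$. Since $\delta\to0$, it follows that $K\le C$, and the lemma is proved.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
We work on the event $\Omega_n$ of Lemma \ref{local}. By \eqref{crit}, $\widehat\theta$ minimizes
\[
Q(\theta)=L(\theta)+\sum_{j=1}^pw_j\|\sqrt n\beta_j^0+\theta_j\|,\qquad w_j=\sqrt n\,\lambda_n\|\tb_j\|^{-\gamma}.
\]

\emph{(i)} Lemma \ref{local} gives $\|\widetilde\theta\|<R$, that is, $\|\tb-\beta^0\|<R/\sqrt n=\eta h_0$. Hence
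\[
\max_{j\in\A}w_j\le C\zeta/R,\qquad \min_{j\notin\A}w_j\ge R\,\lambda_n(\sqrt n/R)^{1+\gamma}.
\]
As $\sqrt p\le R$, the first bound gives $Q(\theta)-Q(0)\ge(bR-C\zeta)\|\theta\|>0$ for $\|\theta\|\ge R$. Thus $\|\widehat\theta\|<R$, and $\|\hb_j\|\ge(1-\eta)h_0>0$ for all $j\in\A$.

Now replace $\widehat\theta_{\A^c}$ by zero. The point stays in $B$, so $L$ increases by at most $CR\|\widehat\theta_{\A^c}\|$, while the penalty decreases by at least $\min_{j\notin\A}w_j\,\|\widehat\theta_{\A^c}\|$. By the last limit in \eqref{limits}, this contradicts minimality unless $\widehat\theta_{\A^c}=0$.

\smallskip
\emph{(ii)} By (i), we may restrict $L$, $Q$, $S$, $\Upsilon_n$ and $\widehat\theta$ to the relevant coordinates, and we drop the subscript $\A$. The restricted design still satisfies (A4) and $\delta\to0$, so Lemma \ref{linear} applies to it.

The penalty is now differentiable at $\widehat\theta$. By convexity, $\widehat\theta$ therefore minimizes $L(\theta)-\widehat g^{\,t}\theta$, where
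\[
\widehat g_j=H(\tb_j,\hb_j),\qquad H(y,z)=-\sqrt n\,\lambda_n\|y\|^{-\gamma}z/\|z\|.
\]
Compare $\widehat g$ with the deterministic vector given by $g_j^0=H(\beta_j^0,\beta_j^0)$, for which $\|g^0\|\le\zeta\to0$. When $y$ and $z$ are within $h_0/2$ of $\beta^0_j$, the derivative of $H$ has norm at most $C\sqrt n\lambda_nh_0^{-\gamma-1}$. Both estimators are within $R/\sqrt n$ of $\beta^0$, so
\[
\|\widehat g-g^0\|\le C\lambda_nh_0^{-\gamma-1}R=C\zeta\eta/R.
\]
Fix a real $e\ne0$ and take $g=g^0+eu$. Adding the inequalities which express the minimality of $\widehat\theta$ and of $\theta^g$ gives $(g-\widehat g)^t(\widehat\theta-\theta^g)\le0$. Hence
\begin{equation}\label{sandwich}
e\,u^t(\widehat\theta-\theta^g)\le2R\|\widehat g-g^0\|\le C\zeta\eta\to0.
\end{equation}
By Lemma \ref{local}, $L(\theta)-g^t\theta>0$ when $\|\theta\|=R$, so $\Omega_n\subset D$. Lemma \ref{linear} then gives
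\[
f(0)u^t\theta^g=u^t\Upsilon_n^{-1}S+e\,u^t\Upsilon_n^{-1}u+o_{\PP}(1).
\]
Using \eqref{sandwich} for $e$ and for $-e$, we get $|f(0)u^t\widehat\theta-u^t\Upsilon_n^{-1}S|\le|e|/m_0+o_{\PP}(1)$. As $e$ is arbitrary,
\[
f(0)u^t\widehat\theta=u^t\Upsilon_n^{-1}S+o_{\PP}(1).
\]
The leading term is a sum of independent centred variables bounded by $\max_i\|x_i\|/m_0\to0$. Its variance is $\tau(1-\tau)u^t\Upsilon_n^{-1}u\ge\tau(1-\tau)/M_0$. Lindeberg's theorem completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{fixed}]
Assumption (A1) implies (A4) for $n$ large. Let $\kappa=\sup_{|y|\le\delta}|f(y)-f(0)|$. The limits \eqref{limits} and $\kappa R\to0$ hold for every constant $R$, hence also when $R\to\infty$ slowly enough. The derivative of $f$ was used only in \eqref{taylor}. The remainder there is now at most $\kappa|q_i|$, so $T_3$ is replaced by $C\kappa\sum_i|a_iq_i|\le C\kappa R\to0$, and Lemma \ref{linear} holds with $o(1)$ in place of $C\delta$. The proof of Theorem \ref{main} then applies unchanged, and the Cram\'er--Wold device gives the joint limit.
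\end{proof}

\subsection{Proofs for results of Section 5}

\begin{proof}[\bf Proof of Proposition \ref{rate}]
Suppose that $r/p\to\infty$ along a subsequence. By (A5), we can choose $R$ along it with $R/\sqrt p\to\infty$, $R=o(\sqrt r)$ and $\delta\to0$. Apply Lemma \ref{linear} with this radius and $g=0$. The assumed rate gives $\PP[D]\to1$, and summing over an orthonormal basis gives $\E[\|\Delta\|^2\ind_D]\le C\delta r$. Hence $\|S\|\le\|\Delta\|+CR=o_{\PP}(\sqrt r)$. The coordinates of $S$ have bounded fourth moments, so $\|S\|^2/r$ is uniformly integrable and its mean tends to zero. But this mean is at least $\tau(1-\tau)m_0$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{example}]
Let $k\to\infty$ through odd integers, and take
\[
p=k,\quad N=k^2,\quad r=k^6,\quad n=rN=k^8,\quad \lambda_n=k^{-13/2},\quad \tau=\tfrac12,\quad\gamma=1.
\]
Let $\varepsilon_i+\log2$ be standard exponential. Divide the sample into $r$ cells of size $N$. Choose an orthogonal $r\times r$ matrix $W$ with first row $r^{-1/2}(1,\dots,1)$. For $i$ in cell $l$, let $\X_i$ be $\sqrt r$ times the $l$th column of $W$. The first $p-1$ groups are single coordinates with true value $1$. The other coordinates form the last group, with true value $0$. Then $\Upsilon_n$ is the identity and $p\|\X_i\|^2/n=1/k$. Assumptions (A3)--(A8) hold with $c=1/8$ and $\alpha=0$, and the two sequences in \eqref{tuning} are $k^{-2}$ and $k^{1/2}$.

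We have $\tb-\beta^0=r^{-1/2}WZ$, where $Z_l$ is the median of the errors in cell $l$. By the independence of exponential spacings, $Z_l+\log2$ has the law of $\sum_{s=(N+1)/2}^NE_s/s$, with independent standard exponentials $E_s$. Thus $\E[Z_l]\sim1/(2N)$, $\mathrm{Var}[Z_l]\sim1/N$, and $\sqrt NZ_l$ is asymptotically standard normal. It follows that $\sqrt n(\tb_1-\beta_1^0)=\sqrt n\,r^{-1}\sum_lZ_l$ has mean equivalent to $k^2/2$ and bounded variance, so it tends to infinity in probability.

It remains to show that $\tb_p\ne0$ and $\hb=\tb$ with probability tending to one. Since $\PP[|\mathcal N(0,1)|\ge1]>1/4$, with probability tending to one at least a quarter of the cells have $|Z_l|\ge1/k$, and then $\|\tb-\beta^0\|\ge1/(2k)$. On the other hand, $\E\|(\tb-\beta^0)_\A\|^2=O(N^{-2}+p/n)=o(k^{-2})$. So, with probability tending to one, $\|\tb_p\|\ge1/(3k)$ and $|\tb_j|\ge1/2$ for all $j<p$. The penalty in \eqref{crit} is then Lipschitz with constant at most $\lambda_n(4k+9k^2)^{1/2}\le4k^{-11/2}$. Because $N$ is odd, moving the fitted value of a cell away from its median increases $G_n$ by at least half the distance moved. Hence
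\[
\frac{G_n(\beta)-G_n(\tb)}n\ge\frac{\sqrt r}{2n}\|\beta-\tb\|=\frac{k^{-5}}2\|\beta-\tb\|.
\]
For large $k$, the only minimizer of \eqref{crit} is therefore $\tb$.
\end{proof}

\end{document}
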